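# Termination and Strength of Breakpoint Branching for Two-Stage Stochastic Mixed-Binary Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** In disjunctive decomposition, the righthand side of a second-stage cut is the minimum of two affine functions of the first-stage decision. The D²-CBAC algorithm of Ntaimo and Sen branches where these functions meet. We ask which cuts make this rule terminate, and whether rectangular branching can replace it. With the standard cut-generation program, D²-CBAC can run forever with a gap bounded away from zero, contrary to its convergence theorem. On a second instance, no finite tree using only second-stage facets or tableau cuts proves optimality. We then give cuts with which breakpoint branching terminates exactly, solving only linear programs, for finitely many scenarios, a polytope as first-stage set and finite mixed-binary recourse. Finally, we construct problems of size O(n) that are solved by one breakpoint branching and 3n cuts. They require trees of size 2^{Ω(n)} if one branches on single binary variables and on nonnegative combinations of continuous variables, even with cuts from arbitrary disjunctions in the binary variables, counted by their number of terms.

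**Keywords** stochastic programming · disjunctive decomposition · branch-and-cut · finite convergence

## 1 Introduction

Decomposition methods for stochastic mixed-integer programming (SMIP) convexify the scenarios one at a time. When the first-stage variables are continuous this generally leaves a gap, which is usually attacked by subdividing the first-stage domain. We consider

$$z^*=\min_{x\in X}\; c^\top x+\sum_{\omega\in\Omega}p_\omega f(x,\omega),\tag{1}$$

$$f(x,\omega)=\min\{q(\omega)^\top y:\ Wy\ge r(\omega)-T(\omega)x,\ \ y_1,\dots,y_\nu\text{ binary}\}.\tag{2}$$

Here $y\in\mathbb R^{n_2}$, and the $m$ rows of (2) include $y\ge0$ and $y_j\le1$ for $j\le\nu$. We assume the following.

**(A1)** There are $S<\infty$ scenarios, each with $p_\omega>0$.

**(A2)** $X\subset\mathbb R^d$ is a nonempty polytope.

**(A3)** $f$ is finite on $X\times\Omega$.

Most branching methods for (1–2) use rectangles, either in $x$ [5,14,19] or in the tender variables $Tx$ [1]. The method of [1] is exact and finite, but needs pure integer recourse and a fixed $T$. For mixed recourse, the methods of [5,14,19], scaled cuts [13] and generalized dual decomposition [21] give convergence in the limit or to a tolerance. The method of [12] keeps nonconvex dual functions in a mixed-integer master program.

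Ntaimo and Sen [15] let the cuts choose the subdivision. Their D²-CBAC algorithm branches on the *breakpoint* of a disjunctive cut, the hyperplane on which its righthand side changes slope. They state that this terminates finitely for mixed-binary recourse. We ask whether breakpoints are in fact the right places to branch, and answer in three parts.

1. *With the usual cuts, no branching rule suffices.* Theorem 1 is a counterexample to Lemma 1 and Theorem 2 of [15]. Theorem 2 shows that using second-stage facets or tableau cuts instead cannot restore exact finite termination.
2. *With suitable cuts, breakpoints always suffice.* Under (A1–A3), Theorem 3 gives exact finite termination, with $q$, $r$ and $T$ random and $f$ possibly discontinuous. To our knowledge, it is the first valid guarantee of this kind for a method that uses single-variable disjunctions and branches only on a continuous first stage.
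3. *Rectangles cannot efficiently replace breakpoints.* Theorem 4 gives an exponential separation from trees that may branch on every variable of the model and on the tenders.

It was observed in [1] that oblique discontinuities can defeat rectangular branching. The instances of Theorem 4 have a single scenario and a convex recourse function, so that obstacle is absent. Earlier lower bounds for cutting-plane and branching proofs [3,7,8,9,11,20] do not address disjunctive cuts combined with branching on continuous variables.

Section 2 recalls the cuts. Section 3 proves the two negative results, and Section 4 gives the finite algorithm. Section 5 compares breakpoint and rectangular branching. A numerical example and concluding remarks follow in Sections 6 and 7.

## 2 Preliminaries

Fix a scenario and a polytope $X'\subseteq X$, called a *cell*. Let $W'y\ge\rho(x)$ consist of the original rows and any chosen cuts valid on $X'$, with $\rho$ affine. Suppose nonnegative multipliers satisfy

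$$\pi=W'^\top\lambda_0-\mu_0e_j=W'^\top\lambda_1+\mu_1e_j.\tag{3}$$

The disjunction $y_j\le0$ or $y_j\ge1$ then gives

$$\pi^\top y\ge\min\{a_0(x),a_1(x)\},\qquad a_0=\lambda_0^\top\rho,\quad a_1=\lambda_1^\top\rho+\mu_1.\tag{4}$$

The D² method of Sen and Higle [17] replaces the minimum by an affine minorant. *Breakpoint branching* [15] splits $X'$ into $X'\cap\{a_0\le a_1\}$ and $X'\cap\{a_1\le a_0\}$, and uses the smaller function on each part. If one function is smaller throughout $X'$, no split is needed.

Both methods obtain their multipliers from the C³-SLP of [17]. For one scenario, a trial point $\bar x$, and an LP solution $\bar y$ with $\bar y_j$ fractional, this program is

$$\max\{\pi_0-\pi^\top\bar y:\ (3),\ \ \pi_0\le a_0(\bar x),\ \ \pi_0\le a_1(\bar x),\ \ \|\pi\|_\infty\le1,\ \ |\pi_0|\le1\}.\tag{5}$$

Trial points are optimal solutions of nodal master programs. In these, a variable $\eta$ is bounded below by Benders optimality cuts from the scenario LPs.

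## 3 Two Obstructions to Termination

The proof in [15] infers from the finite number of disjunction variables that only finitely many righthand sides (4) occur. However, the feasible set of (5) depends on $\bar x$. Consider the one-scenario problem

$$\begin{aligned}\min\ &-x+8z\\ \text{s.t. }&2y+2z\ge1,\quad -2y+4z\ge-1,\quad -4y\ge x-5,\\ &0\le x\le2,\quad z\ge0,\quad y\text{ binary}.\end{aligned}\tag{6}$$

Its recourse value is $2$ for $x\le1$ and $4$ for $x>1$. The optimal value is $1$, attained at $(x,y,z)=(1,1,\tfrac14)$.

**Theorem 1** *Apply D²-CBAC to (6), with the valid initial bound $\eta\ge0$ and a tolerance $\epsilon\le2$. For every choice of optimal solutions of (5), branching points and node order, an open node with lower bound below $-1$ always remains. Hence the algorithm does not terminate. Under least-bound node selection, every trial point also has true objective value at least $2$.*

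**Proof** We first show that every optimal solution of (5) at $\bar x>1$ has $\pi_y=-1$. Suppose $t=\pi_y+1>0$, and put $s=t/(\bar x-1)\ge t$. Increase $\mu_0$ by $t$, the entry of $\lambda_1$ for the row $-4y\ge x-5$ by $s$, and $\mu_1$ by $4s-t$. Then (3) holds with $\pi_y=-1$, and $a_0(\bar x)$ and $a_1(\bar x)$ are unchanged. The objective of (5) increases by $t\bar y>0$, a contradiction.

Call a node *persistent* if its cell contains $[1,1+\delta]$ for some $\delta>0$ and all its cuts were generated at trial points greater than $1$. The root is persistent.

Let $-y+\pi_zz\ge g(x)$ be a cut used at a persistent node or one of its ancestors, with $g$ affine. Validity at $(1,1,\tfrac14)$ gives $g(1)\le-\tfrac34$. Thus $(y,z)=(\tfrac12,0)$ satisfies this cut for all $x$ near $1$. It also satisfies the original rows, and its cost is zero.

Only finitely many cuts have been generated. Hence all optimality cuts at the node are nonpositive on some interval $[1,1+\delta']$, and its master value is below $-1$. Since $\eta\ge0$, its trial point exceeds $1$.

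Every upper bound is at least $1$, so the node cannot be fathomed. It remains persistent when a cut is added, and any branching leaves a persistent child. This proves the first assertion.

Under least-bound selection, every selected node has master value below $-1$. Its trial point therefore lies in $(1,2]$ and has true value $4-\bar x\ge2$. ■

One might hope to repair the method by changing the normalization in (5), for instance so that every cut defines a facet at $\bar x$. Consider, with one binary variable $y$,

$$\begin{aligned}\min\ &\textstyle\sum_{i=1}^d(z_i+z_i'-x_i)\\ \text{s.t. }&z_i\ge x_i+y-1,\quad z_i'\ge x_i-y,\quad z_i,z_i'\ge0\quad(i\le d),\qquad x\in[0,1]^d.\end{aligned}\tag{7}$$

The recourse function is $\sum_i x_i$, so the optimal value is $0$. Call a cut *separable* if it involves at most one of the variables $z_i,z_i'$. Two standard families of cuts are separable.

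*Facets.* At fixed $\bar x$, the second-stage hull is described by $0\le y\le1$, $z_i\ge\bar x_iy$ and $z_i'\ge\bar x_i(1-y)$.

*Intersection cuts from the row of $y$ in a tableau of the scenario LP.* Suppose all current rows are separable, and express $y$ through a basis of these rows. Group the rows by their continuous variable, with one further group for rows in $y$ alone. Each group contributes a multiple of $y$, so by linear independence only one group is used. The cut combines the slacks of that group and is again separable.

**Theorem 2** *Cover $[0,1]^d$ by finitely many cells. On each cell, strengthen the LP relaxation of (7) by any valid separable cuts with affine righthand sides. If all resulting bounds are at least $-\epsilon$, then $\epsilon>0$ and there are at least $(2\epsilon)^{-d}$ cells.*

**Proof** Let $x',x''$ lie in one cell. Consider the point

$$x=\tfrac12(x'+x''),\qquad y=\tfrac12,\qquad z_i=z_i'=\tfrac12\min\{x_i',x_i''\}.$$

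Its projection on $(x,y,z_i)$ is the midpoint of the projections of two feasible points. To see this, take $y=1$ at whichever of $x',x''$ has the smaller $i$-th coordinate, and $y=0$ at the other. The opposite assignment works for $(x,y,z_i')$.

The point therefore satisfies all original rows and all separable cuts. Its objective value is $-\tfrac12\|x'-x''\|_1$. Each cell thus lies in a cube of side $2\epsilon$, and comparing volumes finishes the proof. ■

In contrast, the single cut $\sum_i(z_i+z_i')\ge\sum_ix_i$ has the form (4) and solves (7) at the root. It defines no facet at any fixed $\bar x$, and its lefthand side is the second-stage cost. We now build an algorithm from cuts of this kind.

## 4 A Finite Branch-and-Cut Algorithm

Let $M>0$. For a binary string $\sigma$ of length $k\le\nu$, define the affine function

$$h_\sigma(y)=q(\omega)^\top y+M\sum_{j\le k:\ \sigma_j=0}y_j+M\sum_{j\le k:\ \sigma_j=1}(1-y_j).$$

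All our cuts have the form $h_\sigma(y)\ge a(x)$ with $k<\nu$. We call $\sigma$ the *label* of the cut. For fixed $M$ and deterministic $q$, the coefficient vectors therefore come from one list of $2^\nu-1$ vectors, common to all nodes and scenarios.

Given a node, a scenario and a trial point $\bar x$, let LP$_\sigma$ minimize $h_\sigma$ subject to

- the original rows,
- the node's cuts for that scenario with label $\sigma$, and
- any subset of its cuts for that scenario with longer labels.

Write $v_\sigma$ for its value. A basic optimal dual solution gives an affine function $a_\sigma$ with $a_\sigma(\bar x)=v_\sigma$, such that the rows used imply $h_\sigma(y)\ge a_\sigma(x)$. Since $h_{\sigma b}=h_\sigma$ when $y_{k+1}=b$, the inequality

$$h_\sigma(y)\ge\min\{a_{\sigma0}(x),a_{\sigma1}(x)\}\tag{8}$$

is valid on the node's cell. It is a cut (4) with $\mu_0=\mu_1=M$.

The ingredients have precedents. Restricting which earlier cuts may be used is the device behind finiteness in [2,17]. Minima of dual bounds appear in [12,18], the conversion of branching into lift-and-project cuts in [3], and subdivision by comparing affine pieces in multiparametric programming [10]. The role of $M$ rests on the concave exact penalty of Raghavachari [16].

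### 4.1 The Algorithm

A nodal master minimizes $c^\top x+\sum_\omega p_\omega\eta_\omega$ over its cell, subject to its optimality cuts. Children inherit all cuts. We start with $M=1$.

**Step 0. Initialization.** Create a root with cell $X$ and a valid finite lower bound on each $\eta_\omega$.

**Step 1. Selection.** Choose a leaf with least master value. Let $(\bar x,\bar\eta)$ solve its master.

**Step 2. Optimality cut.** Solve LP$_\emptyset$ for each scenario. If $v_\emptyset>\bar\eta_\omega$ for some $\omega$, add $\eta_\omega\ge a_\emptyset(x)$ and go to Step 1.

**Step 3. Cut and branch.** For each scenario, start from $\sigma=\emptyset$ and repeat the following while $|\sigma|<\nu$. Solve LP$_{\sigma0}$ and LP$_{\sigma1}$.

- If both values exceed $v_\sigma$, generate (8). If $a_{\sigma0}-a_{\sigma1}$ takes both strict signs on the cell, branch on the breakpoint. Add the cut with the smaller righthand side to each resulting cell, and go to Step 1.
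- Otherwise replace $\sigma$ by a string $\sigma b$ with $v_{\sigma b}\le v_\sigma$.

On reaching $|\sigma|=\nu$, record an optimal solution $y^\omega$ of LP$_\sigma$.

**Step 4. Termination.** If every $y^\omega$ meets the binary restrictions, return $\bar x$ and $(y^\omega)$. Otherwise double $M$, discard the tree and go to Step 0.

An *iteration* begins at each visit to Step 1. It solves at most $S(2\nu+1)$ scenario LPs and a constant number of LPs in the master variables.

The scenario LPs are feasible by (A3) and the validity of the cuts. They are also bounded. Indeed, a recession direction has zero binary components, so one of negative cost would contradict (A3).

### 4.2 Algorithm Convergence

Let $P$ be the LP relaxation of the extensive form of (1–2). Let $\Gamma$ be its linear objective, and put

$$\varphi=\sum_\omega p_\omega\sum_{j\le\nu}\min\{y_j^\omega,1-y_j^\omega\}.$$

**Lemma 1** *There is $M^*\ge1$ such that $\Gamma+M^*\varphi\ge z^*$ on $P$. For rational data, $\log M^*$ can be bounded by a polynomial in the input length.*

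**Proof** The polyhedron $P$ is pointed and $\varphi$ is concave. Along recession directions, $\varphi$ is constant and $\Gamma$ does not decrease. It therefore suffices to check the vertices. Those with $\varphi=0$ are feasible for (1–2). Take $M^*$ to be the largest of $1$ and the ratios $(z^*-\Gamma)/\varphi$ at the other vertices. For rational data, vertices have polynomial encoding length. ■

**Theorem 3** *Under (A1–A3), the algorithm terminates with an optimal solution of (1–2). It uses at most $2+\log_2M^*$ values of $M$. For each value it performs at most $(KS+1)^{d+1}$ iterations, where $K$ depends only on $m$ and $n_2$.*

**Proof** Fix $M$ and a scenario. We bound the number of rows that can ever occur and are either original or have a label of length at least $k$. For $k=\nu$ the bound is $K_\nu=m$.

A cut with a label $\sigma$ of length $k$ is determined by a string $\sigma b$ and a basis of $n_2$ rows of LP$_{\sigma b}$. These rows are original or have labels of length at least $k+1$. So we may take

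$$K_k=K_{k+1}+2^{k+1}K_{k+1}^{n_2}.$$

The trial point only selects from these finite lists. Put $K=K_0^2+K_0^{n_2}$, maximized over $\nu\le n_2$. Over all scenarios, there are at most $KS$ possible breakpoint hyperplanes, and at most $KS$ possible cuts including optimality cuts.

Every branching properly splits a cell. The leaves thus have disjoint interiors relative to the affine hull of $X$. Their number is at most the number of regions of the hyperplane arrangement, which is at most $(KS+1)^d$.

A cut added in Step 2 is new to its node, because it is violated. In Step 3, both possible righthand sides exceed $v_\sigma$ at $\bar x$, while LP$_\sigma$ contains all of the node's cuts labelled $\sigma$. Hence the cut is new in each resulting cell. Each path of the tree accounts for at most $KS$ such iterations. So Step 4 is reached within $KS(KS+1)^d+1$ iterations.

The cells cover $X$ and all cuts are valid, so the selected master value is at most $z^*$. At Step 4, each scenario satisfies

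$$q(\omega)^\top y^\omega+M\sum_{j\le\nu}\min\{y_j^\omega,1-y_j^\omega\}\le h_\sigma(y^\omega)=v_\sigma\le v_\emptyset\le\bar\eta_\omega.$$

Thus $\Gamma+M\varphi\le z^*$ at the point $(\bar x,(y^\omega))\in P$. If $\varphi=0$, this point is feasible and optimal. If $\varphi>0$, Lemma 1 gives $M\le M^*$. So $M$ is doubled only while $M\le M^*$. ■

If the algorithm starts with $M>M^*$, the iteration bound does not depend on the numerical data. The proof also permits finitely many further valid optimality cuts to be added to the masters in each iteration, for example those produced by the ordinary D² method.

## 5 Breakpoint Branching versus Rectangular Branching

### 5.1 The Instances

Problem $\mathcal I_n$ has one scenario and $X=[-1,1]^2$. To shorten the formulas, each of the symbols $u_0,\dots,u_n$, $v_0,\dots,v_n$, $s,t,z$ denotes *a continuous second-stage variable minus $x_2$*. We call $u$ and $v$ the two *chains*.

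Each chain $w\in\{u,v\}$ has $n$ *links*. Link $i$ joins positions $i-1$ and $i$. It has its own binary variable $y_i^w$ and the rows

$$|2w_i-w_{i-1}|\le3y_i^w,\qquad |w_i-2w_{i-1}|\le3(1-y_i^w).\tag{9}$$

The value $0$ imposes $w_i=w_{i-1}/2$, and the value $1$ imposes $w_i=2w_{i-1}$. When the imposed equation holds, we say that the link is *obeyed*. The problem is to minimize $t-z$ subject to (9) and

$$\begin{gathered}2u_0=x_1-x_2,\qquad v_0=z+s-u_0,\qquad s\ge u_0+u_n,\qquad t\ge v_0+v_n,\\ s,t\ge0,\qquad 0\le z\le1,\qquad |u_i|,|v_i|\le1.\end{gathered}\tag{10}$$

Translating the variables by constants puts it in the form (1–2). The tender variables are multiples of $x_2$ and $x_1+x_2$.

A *rectangular tree* starts from the LP relaxation, which may include the objective cutoff $t-z\le0$. At a node with polyhedron $Q$, it may do any of the following.

- Branch on one binary variable.
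- Branch into $L\le b$ and $L\ge b$, where $b$ is real and $L$ is a nonzero nonnegative combination of the continuous variables. This includes every single variable and every tender.
- Choose convex sets $D_1,\dots,D_r\subseteq\mathbb R^{2n}$ covering the binary vectors allowed by the node's binary branchings. Then add a linear inequality valid for each set $Q\cap\{y\in D_i\}$.

The third operation includes D² cuts, split cuts and multi-term disjunctive cuts, of any rank and with any coefficients. The *size* of a tree is its number of nodes plus the total number of terms $D_i$. Its *bound* is the least LP value at a leaf.

**Theorem 4** *Problem $\mathcal I_n$ satisfies (A1–A3) and has optimal value $0$. One breakpoint branching and $3n$ cuts (4) prove optimality.*

*Let $\gamma=1/30000$ and let $n$ be sufficiently large. Then the LP relaxation has value $-1$, and every rectangular tree of size $N\le2^{\gamma n}$ has bound at most $-1/(4N)$. If its continuous branchings involve only first-stage variables, its bound is at most $-1+2^{-\gamma n}$.*

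**Proof of the first part** Put $\xi=(x_1-x_2)/2$. The first link gives $u_1\ge\min\{\xi/2,2\xi\}$. Branch on its breakpoint $\xi=0$.

On $\xi\ge0$, successive links give

$$u_i\ge\min\{2^{-i}\xi,\,2^{2-i}\xi\}=2^{-i}\xi.$$

Hence $v_0-z=s-u_0\ge2^{-n}\xi$. On $\xi\le0$, we have $v_0-z\ge-\xi$ directly.

In either cell, then, $v_0\ge v_0-z\ge g$ for an affine function $g$ that is nonnegative on the cell. A further $n$ cuts in each cell give $v_i\ge2^{-i}g$. Therefore

$$t-z\ge(v_0-z)+v_n\ge(1+2^{-n})g\ge0.$$

The value $(1+2^{-n})g$ is attained by $y=0$, $z=0$ and the least feasible $s,t$. So $f=(1+2^{-n})\max\{2^{-n}\xi,-\xi\}$, which is finite and has minimum $0$. ■

### 5.2 The Lower Bound

We construct a family of fractional points that each cut can shrink only slightly. The scheme follows protection arguments for cutting planes [6] and uses a random restriction as in resolution lower bounds [4].

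Fix a rectangular tree of size $N\le2^{\gamma n}$. Put $k=\lfloor n/50\rfloor$ and $\theta=2^{-k}$. From now on, $w=(u,v)$ denotes both chains and $y\in[0,1]^{2n}$ is indexed by links. For a nonempty set $B$ of such vectors, let $\operatorname{fix}B$ be the set of links whose coordinate is constant on $B$.

**A base point.** Scale each continuous branching so that the coefficients of $L$ sum to one. There are fewer than $N$ branching values $b$. Hence some $\tau\in[-\frac12,\frac12]$ is at distance at least $1/(2N)$ from all of them.

Call $w$ *closed* if $u_n=-u_0$ and $v_n=-v_0$. For closed $w$, let $\langle w,y\rangle$ be the point with

$$x_2=\tau,\qquad x_1=\tau+2u_0,\qquad s=t=0,\qquad z=u_0+v_0.$$

At $\langle0,y\rangle$, every continuous variable equals $\tau$. This point is an optimal solution for every binary $y$. At each continuous branching, discard the side that does not contain these points.

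**The form of a cut.** The binary branchings at a remaining node define a face $F$ of $[0,1]^{2n}$. On points $\langle w,y\rangle$, a cut at this node reads $\alpha^\top w\le\ell(y)$ with $\ell$ affine. Validity at $\langle0,y\rangle$ gives $\ell\ge0$ on $F$. Thus, on $F$,

$$\ell=\ell_0+\sum_{i=1}^r\kappa_i\chi_i,\qquad \ell_0\ge0,\quad\kappa_1\ge\dots\ge\kappa_r\ge0,$$

where there is one literal $\chi_i\in\{y_j,1-y_j\}$ for each free coordinate $j$.

Put $C_i=\{y\in F:\chi_1=\dots=\chi_i=0\}$ for $0\le i\le r$. For a face $G$ of $F$, let $C(G)$ be the smallest $C_i$ containing it. Then

$$\max_{C(G)}\ell\le2n\max_G\ell.\tag{11}$$

Indeed, if $C(G)=C_i$ with $i<r$, then $\chi_{i+1}=1$ somewhere on $G$. So $\max_G\ell\ge\ell_0+\kappa_{i+1}$, while $\ell\le\ell_0+2n\kappa_{i+1}$ on $C_i$. If $i=r$, then $G=C_r$.

**A restriction.** A *class* is either a nonempty set $\{0,1\}^{2n}\cap C_i\cap D$, for a cut and one of its terms $D$, or the vertex set of a leaf's face. There are at most $(2n+1)N$ classes. A class $B$ is *wide* if $|\operatorname{fix}B|\ge k$.

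Put each link into a set $H_1$ independently with probability $1/400$, and assign a uniform random bit to each chosen link. Consider three bad events.

- Some wide class contains a vector that agrees with the assignment. This has probability at most $(2n+1)Ne^{-k/800}<1/4$.
- $|H_1|>k$. By Markov's inequality, this has probability at most $1/2$.
- For some $i$, more than half of the first $i$ links, or of the last $i$ links, of chain $v$ lie in $H_1$. This has probability at most $2\sum_{i\ge1}2^i400^{-i/2}=2/9$.

These bounds sum to less than one, so we can fix an outcome that avoids all three events.

Extend the assignment to a binary vector $y^\circ$. Use $0$ for the unassigned links among the first $14k$ links of chain $v$, and $1$ for all other unassigned links. Follow $\langle0,y^\circ\rangle$ to a leaf, with face $F^*$. This leaf's class is not wide, so

$$H_0=H_1\cup\operatorname{fix}F^*$$

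has fewer than $2k$ links. Let $Y$ be the set of binary vectors that agree with $y^\circ$ on $H_0$. No member of $Y$ lies in a wide class. From now on we consider only nodes on the path to this leaf.

**Test points.** Each chain has two *windows* of $4k$ links. One runs from position $14k$ to $18k$, and the other from $32k$ to $36k$.

For $0<R\le1$, call a triple $(w,y,J)$ *$R$-admissible* if the following hold.

1. $y\in Y$, and $J$ consists of one link from each chain, lying in a window and outside $H_0$.
2. $w$ is closed and obeys, under $y$, every link outside $J$.
3. $\|w\|_\infty\le R$, $|u_0|\le\theta R$ and $0\le u_0+v_0\le R$.
4. At the ends of the two windows that meet $J$, the entries of $w$ have magnitude at most $\theta^{11}R$.

By conditions 2 and 4, all entries in those two windows have magnitude at most $2^{4k}\theta^{11}R=\theta^7R$.

An *$R$-test point* of a node with face $F$ is a point $\langle w,\hat y\rangle$, where $(w,y,J)$ is $R$-admissible and

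$$\hat y=(1-\theta)y+\theta y',\qquad y'\in F,\qquad |y_j'-y_j|\ge\tfrac12\quad(j\in J).$$

Test points satisfy (10) and the cutoff. They also satisfy (9). For a link outside $J$, one lefthand side is zero, and the other is at most $3/2$ against a righthand side of at least $3(1-\theta)$. For a link in $J$, both lefthand sides are at most $3\theta^7$ and both righthand sides are at least $3\theta/2$.

**Lemma 2** *If a node contains all its $R$-test points, then after one cut it contains all its $R/(1+5n^2\theta)$-test points.*

**Proof** Write the cut as $\alpha^\top w\le\ell(y)$. For $y\in Y$, choose a term $D$ containing $y$. Let $B(y)$ be the class determined by $C(\{y\})$ and $D$. It contains $y$, so it is not wide.

*(i) Points that lie in a term.* Suppose $(w,y,J)$ is $R$-admissible and $J\cap\operatorname{fix}B(y)=\emptyset$. For each of the two links in $J$, choose a member of $B(y)$ that differs from $y$ on that link. Let $y'$ be the average of the two.

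The resulting test point lies in the node and has $\hat y\in D$, so it satisfies the cut. By (11), $\ell(y')\le2n\ell(y)$. Therefore

$$\alpha^\top w\le(1+2n\theta)\,\ell(y).\tag{12}$$

*(ii) Moving the links in $J$.* Now take any $R$-test point $\langle w,\hat y\rangle$, arising from $(w,y,J)$. Let $G$ be the face through $y$ whose free coordinates are $J$. Put $C=C(G)$ and $\Lambda=\max_C\ell$. Every literal that equals one somewhere on $G$ is at least $\theta/2$ at $\hat y$. By (11),

$$\Lambda\le4n\,\ell(\hat y)/\theta.\tag{13}$$

Put $H=H_0\cup\operatorname{fix}C$. Since $C\supseteq B(y)$, we have $H\subseteq H_0\cup\operatorname{fix}B(y)$, and the latter set has fewer than $3k$ links. Also $H\cap J=\emptyset$.

Choose $\tilde J$ in the same two windows as $J$, outside $H_0\cup\operatorname{fix}B(y)$. Let $\tilde w$ agree with $w$ outside the interiors of these windows and obey every link outside $\tilde J$. Then $(\tilde w,y,\tilde J)$ is $R$-admissible and satisfies (12).

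On each chain, $e=w-\tilde w$ is supported between the link of $J$ and the link of $\tilde J$. It obeys every link of $H$, and $\|e\|_\infty\le2\theta^7R$. Split these positions into runs at the links outside $H$. There are at most $8k$ runs. Each run $I=\{a,\dots,b\}$ is bounded by links $a$ and $b+1$, which lie in one window and outside $H$.

Let $g_I$ be supported on $I$, equal $1$ at position $a$, and obey the links inside $I$. Then

$$e=\sum_Ie_a\,g_I.\tag{14}$$

*(iii) Bounding $\alpha^\top g_I$.* View each chain as a cycle by identifying positions $0$ and $n$, and join the two cycles at that position. Let $E'$ be the other window of the chain containing $I$, and let $E''$ be a window of the other chain. Deleting the links and interior positions of $E'$ and $E''$ leaves a tree. Root it at position $a-1$.

Define binary vectors $y^+$ and $y^-$ as follows.

- On links $(a,b+1)$, they equal $(1,0)$ and $(0,1)$ respectively.
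- On all other tree links outside $H$, they make the magnitude halve in the direction away from the root.
- On all remaining links, they equal $y$.

Both agree with $y$ on $H$, so they lie in $Y\cap C$.

The set $H_0\cup\operatorname{fix}B(y^+)\cup\operatorname{fix}B(y^-)$ has fewer than $4k$ links. Choose $J'$ outside it, with one link in $E'$ and one in $E''$. Let $w^\pm$ be the closed vector that has $u_0+v_0=0$, has entry $\beta=\theta^5R$ at the root, and obeys every link outside $J'$ under $y^\pm$.

Links $a$ and $b+1$ have combined factor one in both patterns. So $w^+$ and $w^-$ agree outside $I$, and

$$w^+-w^-=\tfrac32\beta\,g_I.$$

At most $4k$ tree links fail to halve the magnitude, and each of these doubles it. All entries on the tree therefore have magnitude at most $2^{4k}\beta=\theta R$. The ends of $E'$ and $E''$ are at distance at least $14k$ from the root. Their entries have magnitude at most $2^{-14k+8k}\beta=\theta^{11}R$.

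Hence $(w^\pm,y^\pm,J')$ and $(-w^\pm,y^\pm,J')$ are all $R$-admissible, and (12) applies to them. It gives $|\alpha^\top w^\pm|\le2\Lambda$. Consequently

$$|\alpha^\top g_I|\le3\theta^{-5}\Lambda/R.\tag{15}$$

*(iv) Conclusion.* By (13–15),

$$|\alpha^\top e|\le8k\cdot2\theta^7R\cdot3\theta^{-5}\Lambda/R=48k\theta^2\Lambda\le4n^2\theta\,\ell(\hat y).$$

Since $\ell(\hat y)\ge(1-\theta)\ell(y)$, applying (12) to $\tilde w$ yields

$$\alpha^\top w\le\Big(\frac{1+2n\theta}{1-\theta}+4n^2\theta\Big)\ell(\hat y)\le(1+5n^2\theta)\,\ell(\hat y).$$

The test points of the smaller radius arise by dividing $w$ by $1+5n^2\theta$, so they satisfy the cut. They are also $R$-test points, so they satisfy the node's other constraints. ■

**Proof of the second part of Theorem 4** Take $R_0=1/(2N)$ in general. Take $R_0=1$ if the continuous branchings involve only $x$.

At an $R$-test point, each continuous variable is within $R$ of $\tau$, and each first-stage variable is within $2\theta R$ of $\tau$. Moreover $2\theta\le1/(2N)$. So in both cases, test points with $R\le R_0$ satisfy all continuous branchings on the path.

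At a binary branching on the path, the child's test points are test points of the parent. They satisfy the branching because $Y\subseteq F^*$. By Lemma 2 and induction, the leaf contains all its $R$-test points for

$$R=R_0(1+5n^2\theta)^{-N}\ge R_0(1-2^{-\gamma n}).$$

Choose $J$ outside $H_0$ in the first window of each chain. Put $u=0$, $v_0=R$ and $v_n=-R$, and let $v$ obey all links outside $J$ under $y^\circ$. Moving from either end of chain $v$ toward the window, each link outside $H_1$ halves the magnitude. By the choice of $H_1$, the magnitude never exceeds $R$, and at the ends of the window it is at most $2^{-14k+2k}R$.

This triple is $R$-admissible. Let $y'$ be $y^\circ$ with the coordinates in $J$ flipped. We obtain a point of the leaf with objective value $-R$, which proves both bounds.

At the root, the same construction with $R=1$ has value $-1$. Since (10) implies $t-z\ge-1$, this is the LP value. ■

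## 6 Illustrative Numerical Example

We apply the algorithm of Section 4 to problem (6), starting from $M=16$ and $\eta\ge0$.

The first master gives $\bar x=2$, where $v_\emptyset=0$. Minimizing $8z+16y$ gives $a_0(x)=4$, and minimizing $8z+16(1-y)$ gives $a_1(x)=3x-1$. The cut is

$$8z\ge\min\{4,\,3x-1\},$$

and we branch at $x=5/3$. After its optimality cut is added, the cell $[5/3,2]$ has bound $2$.

On $[0,5/3]$, the optimality cut $\eta\ge3x-1$ moves the trial point to $1/3$. There $a_0=4$ and $a_1=2$, so we add $8z\ge2$ without branching. After the corresponding optimality cut, the master gives $\bar x=1$ with value $1$.

Step 3 now returns $(y,z)=(1,\tfrac14)$, and the algorithm stops. It has used two disjunctive cuts and one branching on an instance where D²-CBAC does not terminate.

## 7 Conclusion

Whether breakpoint branching terminates depends on the cuts. The standard cut-generation program can leave a permanent gap, and second-stage facets can rule out every finite proof of optimality. Cuts that agree with the cost vector on the continuous variables give an exact finite algorithm under (A1–A3). Breakpoints can also supply a branching direction that rectangular trees cannot replace at subexponential cost.

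The iteration bound in Theorem 3 has a large constant, and we make no claim about practical speed. Theorem 4 compares proofs, and does not assert that the algorithm of Section 4 finds the short one. Its lower bound does not cover branching on general integer combinations of the binary variables, or cutoffs strictly below the optimal value. We leave those cases open.
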